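# Continuous choices of variable steps of the CQ algorithm do not beat prescribed steps in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case error, over all dimensions, of the $N$th iterate of the CQ algorithm with nonnegative variable steps. We prove that steps depending continuously on the problem, such as Yang's, cannot guarantee a smaller error than the best steps prescribed in advance. More generally, the best rule selecting among $B$ continuous rules is exactly as good as the best lottery among $B$ prescribed schedules. For convexly constrained equations with an inverse strongly monotone operator, the optimal squared residual has order $1/(\sqrt N\min\{B,\sqrt N\})$. For the least-squares split feasibility problem, the optimal exponent for continuous rules is $\log_2(1+\sqrt2)$. For consistent split feasibility problems, every continuous rule leaves a worst-case squared distance of order at least $N^{-1.92}$.

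**Key Words and Phrases:** Split feasibility problem, CQ algorithm, variable step, lower bound, Kakutani's theorem.

**2020 Mathematics Subject Classification:** 47J25, 47H10, 90C25, 90C60.

## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets and let $A$ be an $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

Its least-squares form, which does not presuppose consistency, is to minimize $p(x)=\frac12\operatorname{dist}(Ax,Q)^2$ over $C$. With $f=\nabla p=A^t(I-P_Q)A$, the variable-step version of Byrne's CQ algorithm [6] is

$$x_{k+1}=P_C(x_k-\tau_kf(x_k)). \tag{1.2}$$

Wang, Xu and Su [16] treated (1.1) as a case of the constrained equation

$$f(x)=0,\qquad x\in C, \tag{1.3}$$

with $f$ inverse strongly monotone. Assuming $\sum\varrho_k=\infty$ and $\sum\varrho_k^2<\infty$, they proved convergence for two kinds of steps: the prescribed steps $\tau_k=\varrho_k$, and Yang's adaptive steps [17]

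$$\tau_k=\varrho_k/\|f(x_k)\|. \tag{1.4}$$

Other adaptive choices include $\tau_k=\varrho_kp(x_k)/\|f(x_k)\|^2$ from [11] and the Barzilai–Borwein steps [2]. How much speed can a better choice of steps bring?

Much is known about prescribed steps. The silver schedule of Altschuler and Parrilo [1] minimizes smooth convex functions with error $O(N^{-\sigma})$, where

$$\sigma=\log_2(1+\sqrt2)=1.2715\ldots$$

Bok and Altschuler [5] extended this to projected iterations. Ma and Chen [12] proved a lower bound valid for all prescribed nonnegative schedules, and the later preprints [10, 20] sharpened it, the second up to the exponent $\sigma+o(1)$. (These two preprints are cited from memory, and no proof below depends on them.)

Such lower bounds build the hard problem after the steps are known, so they do not apply when the steps depend on the problem. For adaptive steps in smooth convex minimization, the lower bounds known to us either concern one particular rule, as in [14, 18], or give only the order $N^{-2}$, which momentum methods attain [4].

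We remove this circularity by a fixed point argument. For steps that depend continuously on the problem, the optimal worst-case error equals that of prescribed steps, for every $N$. This remains true if the rule knows the whole problem. We deduce the following bounds for continuous rules.

1. For (1.3), the optimal order of $\|f(x_N)\|^2$ is $N^{-1/2}$. Discontinuous rules reach $N^{-1}$, and about $\sqrt N$ branches are necessary and sufficient for this.
2. For the least-squares SFP, the optimal value of $p(x_N)-\min_Cp$ is $N^{-\sigma+o(1)}$.
3. For the consistent SFP, the worst case of $p(x_N)$ has order at least $N^{-1.92}$. So continuous steps cannot match momentum even on this smaller class.

All results concern nonnegative steps and the last iterate. The hard problem depends on the rule and on $N$, and its dimension is unrestricted.

Section 2 defines the problem classes and step rules. Section 3 proves the reduction to prescribed steps and applies it to (1.3). Section 4 treats the SFP.

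## 2. Preliminaries

An operator $f$ is *1-inverse strongly monotone* (1-ism) if $\langle f(x)-f(y),x-y\rangle\ge\|f(x)-f(y)\|^2$ for all $x,y$. Equivalently,

$$\|(I-f)x-(I-f)y\|^2\le\|x-y\|^2-\|f(x)-f(y)\|^2. \tag{2.1}$$

Examples are $(I-T)/2$ with $T$ nonexpansive, and $A^t(I-P_Q)A$ with $\|A\|\le1$ [16, Lemma 2.3].

The Moreau envelope of a finite convex function $\psi\ge0$ is

$$\operatorname{env}\psi(u)=\min_{u'}\{\psi(u')+\tfrac12\|u-u'\|^2\}.$$

It is convex and differentiable, and it has the same zeros as $\psi$. If $\psi$ is the support function of a compact convex set $G\ni0$, then $\nabla\operatorname{env}\psi=P_G$ (see [3]).

Fix $N\ge1$. A *schedule* is a vector $\tau=(\tau_0,\dots,\tau_{N-1})\in[0,\infty)^N$. Stopping is represented by zero steps.

**Definition 2.1.** We use three classes of problems $\Pi$. In each, the dimensions are arbitrary, $x_0\in C$, and some solution lies within distance 1 of $x_0$.

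(i) $\mathcal E$ consists of the equations $\Pi=(f,C,x_0)$ of the form (1.3) with $f$ 1-ism. Here $\operatorname{err}(\tau,\Pi)=\|f(x_N)\|^2$.

(ii) $\mathcal L$ consists of the least-squares problems $\Pi=(A,Q,C,x_0)$ with $\|A\|\le1$. Here $\operatorname{err}(\tau,\Pi)=p(x_N)-\min_Cp$.

(iii) $\mathcal S\subset\mathcal L$ consists of the consistent problems, those with $\min_Cp=0$.

Other normalizations follow by scaling. The error is continuous in $\tau$.

A sequence of problems of fixed dimensions *converges* if the initial points converge, the projections $P_C$ converge pointwise, and so do the maps $f$ (in $\mathcal E$) or $A$ and $P_Q$ (in $\mathcal L$). A problem is *nondegenerate* if, for every schedule, $f(x_k)\ne0$ for all $k\le N$, and $f(x_{k+1})\ne f(x_k)$ whenever $\tau_k>0$.

**Definition 2.2.** A *rule* on a class $\mathcal K$ assigns a schedule $\tau(\Pi)$ to each $\Pi\in\mathcal K$.

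(i) A rule is *continuous* if its restriction to the nondegenerate problems is sequentially continuous.

(ii) A rule has *$B$ branches* if there are continuous rules $\tau^1,\dots,\tau^B$ such that $\tau(\Pi)\in\{\tau^1(\Pi),\dots,\tau^B(\Pi)\}$ for every $\Pi$. The selection among them is arbitrary.

We put

$$V_B(\mathcal K,N)=\inf_{\text{rules with }B\text{ branches}}\ \sup_{\Pi\in\mathcal K}\operatorname{err}(\tau(\Pi),\Pi).$$

**Remark 2.3.** The maps $f$, $P_C$ and $P_Q$ are nonexpansive, so their pointwise convergence is locally uniform. By induction on $k$, a rule is therefore continuous if it computes $\tau_k$ continuously from the earlier steps, the iterates, and the values of $f$ and $p$ at the iterates.

Nondegeneracy permits division by $\|f(x_k)\|$. After a positive step it also permits division by $\|f(x_k)-f(x_{k-1})\|$ and by $\langle f(x_k)-f(x_{k-1}),x_k-x_{k-1}\rangle$. Thus both algorithms of [16], for any positive $(\varrho_k)$, and the rules of [2, 11] are continuous. Backtracking in general is not.

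For $t>0$, let $t\Pi$ denote $(tf(\cdot/t),tC,tx_0)$ or $(A,tQ,tC,tx_0)$. The direct sum of problems is formed from product sets and block-diagonal operators.

**Lemma 2.4.** *Let $\Pi_0,\dots,\Pi_J$ belong to one of the three classes, and let $w_i>0$ with $\sum w_i=1$. Then $\Pi=\bigoplus_i\sqrt{w_i}\,\Pi_i$ belongs to the same class, depends continuously on $w$, and satisfies*

$$\operatorname{err}(\tau,\Pi)=\sum_iw_i\operatorname{err}(\tau,\Pi_i)\quad\text{for every schedule }\tau. \tag{2.2}$$

*Proof.* We have $P_{tC}(x)=tP_C(x/t)$, and likewise for $Q$. Hence $t\Pi$ depends continuously on $t>0$, its iterates and solutions are $t$ times those of $\Pi$, and its error is $t^2$ times that of $\Pi$. In a direct sum, (1.2) acts on each block separately, and both errors and squared distances add. The conditions that $f$ be 1-ism and that $\|A\|\le1$ are preserved. □

**Lemma 2.5.** *Each of the three classes contains a problem $\Pi_0$ such that every sum in Lemma 2.4 having it as a summand is nondegenerate, and $\operatorname{err}(\tau,\Pi_0)\to\infty$ as $\|\tau\|\to\infty$.*

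*Proof.* Take distinct $\lambda_0,\dots,\lambda_N\in(0,1]$. Let $\Lambda=\operatorname{diag}(\lambda_j)$, $A=\Lambda^{1/2}$, $Q=\{0\}$, $C=\mathbb R^{N+1}$ and $x_0=(1,\dots,1)/\sqrt{N+1}$. Then $f=\Lambda$, and the coordinates of $x_k$ are $q_k(\lambda_j)/\sqrt{N+1}$, where $q_k(\lambda)=\prod_{i<k}(1-\tau_i\lambda)$.

A nonzero polynomial of degree at most $N$ cannot vanish at all the $\lambda_j$, so $x_k\ne0$. Hence $f(x_k)\ne0$, and $f(x_{k+1})-f(x_k)=-\tau_k\Lambda^2x_k\ne0$ if $\tau_k>0$. These properties pass to sums.

Both kinds of error are positive definite quadratic forms in the coefficients of $q_N$, and one of these coefficients is $-\sum_k\tau_k$. This gives the last assertion. □

## 3. Step rules and their worst-case analysis

Identity (2.2) reflects the convexity that underlies performance estimation [15]. We combine it with the minimax theorem, as in Yao's principle [19], and with Kakutani's theorem. A similar interplay of continuity and randomization occurs in calibrated forecasting [8].

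Let $\Delta_J$ denote the probability simplex in $\mathbb R^J$.

**Theorem 3.1.** *Let $\mathcal K$ be $\mathcal E$, $\mathcal L$ or $\mathcal S$, or a subclass that contains $\Pi_0$ and is closed under the sums of Lemma 2.4. For all $N,B\ge1$,*

$$V_B(\mathcal K,N)=\inf_{\substack{\tau^1,\dots,\tau^B\in[0,\infty)^N\\ \nu\in\Delta_B}}\ \sup_{\Pi\in\mathcal K}\ \sum_{b=1}^B\nu_b\operatorname{err}(\tau^b,\Pi). \tag{3.1}$$

*In particular,*

$$V_1(\mathcal K,N)=\inf_{\tau\in[0,\infty)^N}\sup_{\Pi\in\mathcal K}\operatorname{err}(\tau,\Pi),\qquad V_B(\mathcal K,N)\ge\frac{V_1(\mathcal K,N)}B. \tag{3.2}$$

*Proof.* Given $B$ schedules, the rule that selects the best of them for each problem has $B$ branches. Its error is at most any average of their errors. This proves "$\le$" in (3.1).

For the converse, let $v>0$ be smaller than the right side of (3.1), and let $0<\varepsilon<1/2$. By Lemma 2.5 there is $M$ such that

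$$\varepsilon\operatorname{err}(\tau,\Pi_0)\ge v\quad\text{for every schedule }\tau\notin[0,M]^N. \tag{3.3}$$

For each point $(\tau^1,\dots,\tau^B,\nu)$ of the compact set $[0,M]^{NB}\times\Delta_B$, some problem makes the sum in (3.1) exceed $v$. The same problem works in a neighborhood of that point. Hence there are $\Pi_1,\dots,\Pi_J\in\mathcal K$ such that

$$\max_{1\le i\le J}\sum_b\nu_b\operatorname{err}(\tau^b,\Pi_i)>v\quad\text{throughout }[0,M]^{NB}\times\Delta_B. \tag{3.4}$$

For $\mu\in\Delta_J$ define

$$\Pi(\mu)=\sqrt\varepsilon\,\Pi_0\oplus\bigoplus_{i=1}^J\sqrt{(1-2\varepsilon)\mu_i+\varepsilon/J}\ \Pi_i.$$

These problems lie in $\mathcal K$, are nondegenerate, and depend continuously on $\mu$.

Now take any rule with $B$ branches. Let $\tau^b(\mu)$ be the schedule that its $b$th branch assigns to $\Pi(\mu)$. Let $\bar\tau^b(\mu)$ be obtained by replacing the entries larger than $M$ by $M$. The numbers

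$$E_{bi}(\mu)=\operatorname{err}(\bar\tau^b(\mu),\Pi_i)$$

are continuous in $\mu$. Put

$$\Gamma(\mu)=\Big\{\mu'\in\Delta_J:\ \sum_iE_{bi}(\mu)\mu_i'\ge v\ \text{ for all }b\Big\}.$$

By (3.4) and von Neumann's minimax theorem, $\Gamma(\mu)$ is nonempty. It is convex, and $\Gamma$ has a closed graph. Kakutani's theorem gives a point $\mu\in\Gamma(\mu)$.

Fix this $\mu$ and any $b$. If $\tau^b(\mu)\notin[0,M]^N$, then (2.2) and (3.3) give $\operatorname{err}(\tau^b(\mu),\Pi(\mu))\ge v$. Otherwise $\tau^b(\mu)=\bar\tau^b(\mu)$, and (2.2) gives

$$\operatorname{err}(\tau^b(\mu),\Pi(\mu))\ge(1-2\varepsilon)\sum_iE_{bi}(\mu)\mu_i\ge(1-2\varepsilon)v.$$

So the rule has error at least $(1-2\varepsilon)v$ on $\Pi(\mu)$, whichever branch it selects. Since $v$ and $\varepsilon$ were arbitrary, (3.1) follows. The inequality in (3.2) holds because some $\nu_b$ is at least $1/B$. □

We next evaluate (3.1) for the equation (1.3). The answer also shows that continuity cannot be dropped from the first formula in (3.2).

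**Theorem 3.2.** *For all $N,B\ge1$, with $B_*=\min\{B,\sqrt N\}$,*

$$\frac1{8B_*\sqrt N}\le V_B(\mathcal E,N)\le\frac{14}{B_*\sqrt N}.$$

*Proof.* We first prove the lower bound. Fix a schedule $\tau$, and let $e_{-1},e_0,\dots,e_N$ be an orthonormal basis of $\mathbb R^{N+2}$. Define $Te_j=e_{j-1}$ for $j\ge0$ and $Te_{-1}=0$. Take $f=(I-T)/2$ and $C=e_{-1}^\perp$, so that $0$ is a solution. For $x_0\in C$ we have $x_N=q(P_CT)x_0$, where

$$q(\zeta)=\prod_{k<N}\Big(1-\frac{\tau_k}2(1-\zeta)\Big)=\sum_{j=0}^Nq_j\zeta^j.$$

Put $\|q\|^2=\sum q_j^2$ and choose $x_0=\sum q_je_j/\|q\|$. Then $\langle x_N,e_0\rangle=\|q\|$, so $\langle f(x_N),e_{-1}\rangle=-\|q\|/2$.

At $\zeta=e^{i\theta}$, the $k$th factor of $q$ has squared modulus

$$1-\tau_k(2-\tau_k)\sin^2(\theta/2)\ge\cos^2(\theta/2).$$

Parseval's identity gives

$$\|q\|^2\ge\frac1{2\pi}\int_0^{2\pi}\cos^{2N}(\theta/2)\,d\theta=4^{-N}\binom{2N}N\ge\frac1{2\sqrt N}.$$

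By (3.2), $V_B(\mathcal E,N)\ge1/(8B\sqrt N)$.

For $B>\sqrt N$ we use the standard rotation example (cf. [9]). On $C=\mathbb R^2=\mathbb C$, let $x_0=1$ and $f(x)=\lambda x$, where $\operatorname{Re}\lambda=|\lambda|^2=s=1/(N+1)$. This operator is 1-ism, and $|1-\tau_k\lambda|^2\ge1-s$. So every schedule has error at least $s(1-s)^N\ge1/(8N)$.

We turn to the upper bound. Run (1.2) indefinitely with $\tau_k=1$, and write $f_k=f(x_k)$ and $d_k=x_{k+1}-x_k$. Let $z$ be a solution with $\|x_0-z\|\le1$. By (2.1) and the nonexpansiveness of $P_C$,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\|f_k\|^2,\qquad \|d_{k+1}\|^2\le\|d_k\|^2-\|f_{k+1}-f_k\|^2.$$

Also $\|d_k\|\le\|f_k\|$, because $x_k\in C$. Therefore

$$\sum_{k\ge0}\|f_k\|^2\le1,\qquad\sum_{k\ge j}\|f_{k+1}-f_k\|^2\le\|d_j\|^2\le\frac1{j+1}.$$

With $a_k=\|f_k\|^2$, the Cauchy–Schwarz inequality yields

$$\sum_{k\ge j}|a_{k+1}-a_k|\le\sum_{k\ge j}\|f_{k+1}-f_k\|\,(\|f_k\|+\|f_{k+1}\|)\le\frac2{\sqrt{j+1}}. \tag{3.5}$$

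Suppose $B\le\sqrt N$. Put $L=\max\{1,\lfloor N/(2B)\rfloor\}$ and $k_b=N-(b-1)L$ for $1\le b\le B$. Then $L\ge N/(4B)$ and $k_b\ge N/2$. The windows $\{k_b,\dots,k_b+L-1\}$ are disjoint, and $a_{k_b}$ is at most the mean of $(a_k)$ on its window plus the variation there. By (3.5),

$$\frac1B\sum_ba_{k_b}\le\frac1{BL}+\frac3{B\sqrt N}\le\frac7{B\sqrt N}.$$

The rule that takes unit steps and stops at the earliest $k_b$ with $a_{k_b}\le7/(B\sqrt N)$ has $B$ branches and attains this bound. If $B>\sqrt N$, use only $\lfloor\sqrt N\rfloor\ge\sqrt N/2$ branches. □

## 4. Lower bounds for the split feasibility problem

By Theorem 3.1, it suffices to defeat each prescribed schedule. We select some long steps and let each of them pass the error to a new coordinate.

The selection of long steps and the use of Moreau envelopes come from [12]. We credit chains of two-variable terms to [10], and the turning of the gradient along a curved set, with the resulting exponent $\sigma$, to [20]. No novelty is claimed for that exponent in the case of prescribed steps. Consistent problems need a different building block, since their objective must be a squared distance with minimum zero.

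The first lemma selects the long steps. Let $K,c>0$ and $y_1,\dots,y_{M-1}\ge0$, and put

$$w(i,j)=K(j-i)+\sum_{i<t<j}y_t,\qquad\alpha(c)=\log_2\big(1+\sqrt{1+1/c}\big).$$

A *path* is a sequence $0=t_0<t_1<\dots<t_{d+1}=M$ with $y_{t_i}>0$ for $1\le i\le d$. It is *trivial* if $d=0$. Its *cost* is

$$\prod_{i=0}^dw(t_i,t_{i+1})\Big/\prod_{i=1}^d(c\,y_{t_i}).$$

Let $W(y)$ be the least cost, and call the paths attaining it *optimal*.

**Lemma 4.1.** $W(y)\le KM^{\alpha(c)}$.

*Proof.* Write $\alpha=\alpha(c)>1$. We first note that two optimal paths cannot have edges $(i,j)$ and $(i',j')$ with $i<i'<j<j'$. Indeed,

$$w(i,j)w(i',j')-w(i,j')w(i',j)=\big(w(i,j)-w(i',j)\big)\big(w(i',j')-w(i',j)\big)>0,$$

so exchanging their tails would lower the product of their costs.

Suppose nontrivial optimal paths exist. Let $t^-$ be the largest of their first inner vertices, and $t^+$ the smallest of their last inner vertices. An edge of such a path that jumps over $t^-$ would either contradict the maximality of $t^-$ or cross the edge $(0,t^-)$. So all nontrivial optimal paths contain $t^-$, and by symmetry $t^+$.

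We now use induction on $M$, the case $M=1$ being clear. Suppose that $\{y:W(y)\ge\omega\}$ is nonempty for some $\omega>KM^\alpha$. This set is closed, since $1/W$ is a maximum of finitely many continuous functions. Choose $y$ in it with least $\sum y_t$ and, subject to this, greatest $\sum y_t^2$. Nonoptimal paths still cost more than $\omega$ after small changes of the positive entries of $y$.

The trivial path is optimal. Otherwise, slightly decreasing $y_{t^-}$ would raise the cost of every optimal path and lower $\sum y_t$.

We claim that some $0<t<M$ satisfies

$$w_1:=w(0,t)\le Kt^\alpha,\qquad w_2:=w(t,M)\le K(M-t)^\alpha. \tag{4.1}$$

This is clear if at most one entry of $y$ is positive, so assume that at least two are. Suppose two indices with positive entries lay on every nontrivial optimal path. Move a small amount from the smaller entry to the larger. This raises the cost of those paths, preserves the cost of the trivial path and $\sum y_t$, and raises $\sum y_t^2$, a contradiction.

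Hence nontrivial optimal paths exist and $t^-=t^+=:t$. Both $(0,t)$ and $(t,M)$ are edges of optimal paths, so $w_1$ and $w_2$ are the least costs on their intervals. The induction hypothesis gives (4.1).

Since the trivial path is optimal, $W=w_1+w_2+y_t$ and $cy_tW\le w_1w_2$. Consequently

$$(W/w_1-1)(W/w_2-1)\le1+1/c=(2^\alpha-1)^2.$$

Put $u=(M-t)/t$. By (4.1) and $W>KM^\alpha$, the left side is strictly larger than

$$\big((1+u)^\alpha-1\big)\big((1+1/u)^\alpha-1\big)=\alpha^2\int_0^1(1+\xi u)^{\alpha-1}d\xi\int_0^1(1+\xi/u)^{\alpha-1}d\xi.$$

This product is at least $(2^\alpha-1)^2$, by the Cauchy–Schwarz inequality and $(1+\xi u)(1+\xi/u)\ge(1+\xi)^2$. This is a contradiction. □

**Definition 4.2.** Let $h_1,\dots,h_r\ge0$, where $r\ge0$. A differentiable convex function $\Phi:\mathbb R^2\to[0,\infty)$ is a *$\kappa$-link of speed $v>0$* for these steps if there is a *threshold* $\ell\ge0$ such that:

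(a) $\Phi(X,0)=0$ for $X\le0$;

(b) $\partial_Y\Phi(X,Y)=0$ for $Y\ge\ell$;

(c) the gradient iterates $(X_k,Y_k)$ from $(1,0)$ with these steps satisfy $X_k\ge0$ and $Y_k\le\ell$ for $0\le k\le r$, and moreover $Y_r=\ell-\kappa v$ and $\partial_Y\Phi(X_r,Y_r)=-v$.

One further step $h$ thus leads to $Y=\ell+(h-\kappa)v$.

**Lemma 4.3.** *Let $w\ge1$, $\sum h_k\le w$, and $h_k\le w/2$ for all $k$. Then there is a 1-link of speed at least $4/(27w)$ of the form $\frac12\operatorname{dist}((X,Y,0),H)^2$, where $H\subset\mathbb R^3$ is a polyhedron.*

*Proof.* Put $\mu=1/(3w)$, and choose $a>0$ with $a^2/(1+2a^2)=\mu$. Define

$$\pi_k=\prod_{j\le k}(1-2\mu h_j),\qquad v=\mu\pi_r,\qquad\ell=\frac{1-\pi_r}2+v,$$

$$H=\{(X,Y,t):\ t\ge a(X-Y),\ t\ge a(X-\ell)\}.$$

Property (a) is immediate. If $Y\ge\ell$, projection onto the second half-space leaves $Y$ unchanged and therefore lands in $H$. This gives (b).

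Let $X_k=(1+\pi_k)/2$ and $Y_k=(1-\pi_k)/2$. The projection of $(X_k,Y_k,0)$ onto the first half-space has second coordinate

$$Y_k+\mu\pi_k=\tfrac12-(\tfrac12-\mu)\pi_k\le\ell,$$

so it lies in $H$. Hence $\nabla\Phi(X_k,Y_k)=\mu\pi_k(1,-1)$. These points are therefore the gradient iterates, and (c) holds.

Finally, $1-\frac23\xi\ge(2/3)^{2\xi}$ for $0\le\xi\le1/2$, because the right side is convex and equality holds at both ends. Taking $\xi=h_k/w$ gives $\pi_r\ge4/9$, so $v\ge4/(27w)$. □

**Lemma 4.4.** *For each $c\in(0,1)$ there are $K\ge\kappa\ge1$ with the following property. Any steps with sum $s$ admit a $\kappa$-link of speed at least $c/(K+s)$ that is the Moreau envelope of a finite nonnegative convex function.*

*Proof.* Choose $\beta,\eta\in(0,1)$ with $\gamma:=(\eta^2+\beta^{-2})^{-1/2}>c$. Put $\theta=2/(1+\beta^{-2})<1$ and

$$G=\{g\in\mathbb R^2:\ g_1^2+g_2^2/\beta^2\le1,\ \ 0\le\eta g_2\le g_1\}.$$

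Let $\Psi$ be the envelope of the support function of $G$, so that $\nabla\Psi=P_G$.

For $U\ge2$ and $Z>0$, the point $g=P_G(U,Z)$ satisfies

$$g_2/Z\le\theta g_1/U. \tag{4.2}$$

This is trivial if $g_2=0$. Otherwise the optimality conditions give multipliers $\nu,\lambda\ge0$ with

$$U=(1+\nu)g_1-\lambda,\qquad Z=(1+\nu/\beta^2)g_2+\lambda\eta.$$

Since $g_1\le1$, we have $\nu\ge1$. Thus $g_2/Z\le1/(1+\nu/\beta^2)\le\theta/(1+\nu)\le\theta g_1/U$.

We construct a trajectory backwards. Put $\kappa=1+2/(\eta\gamma\beta^2)$ and $(U_r,Z_r)=(2+\eta\gamma,\kappa\gamma)$. The optimality conditions with $\nu=2/(\eta\gamma)$ and $\lambda=0$ show that $P_G(U_r,Z_r)=(\eta\gamma,\gamma)$.

Given $(U_k,Z_k)$, Brouwer's theorem provides $g\in G$ with $g=P_G((U_k,Z_k)+h_kg)$. Set $(U_{k-1},Z_{k-1})=(U_k,Z_k)+h_kg$. Read forwards, these points are gradient iterates of $\Psi$. They satisfy $U_k\ge2$, $Z_k>0$ and $U_0\le3+s$.

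With $\xi=h_kg_1/U_{k-1}\in[0,1)$, inequality (4.2) gives

$$Z_k/Z_{k-1}\ge1-\theta\xi\ge(1-\xi)^\theta=(U_k/U_{k-1})^\theta.$$

Hence $Z_0\le\kappa(3+s)^\theta$. Since $\theta<1<\gamma/c$, there is $K\ge\kappa$, independent of the steps, such that

$$D:=U_0+Z_0/\eta\le(\gamma/c)(K+s).$$

Define

$$\Phi(X,Y)=D^{-2}\Psi(DX-Z_0/\eta,\ Z_0-DY),\qquad\ell=Z_0/D,\qquad v=\gamma/D.$$

Then $\Phi$ is again an envelope of the required kind, and $v\ge c/(K+s)$. The trajectory above gives (c). For $X\le0$, the vector $(DX-Z_0/\eta,Z_0)$ has nonpositive inner product with every $g\in G$, which gives (a). Finally, $g\in G$ implies $(g_1,0)\in G$, so $P_G(U,Z)$ has second coordinate zero when $Z\le0$. This gives (b). □

**Theorem 4.5.** *Let $N,B\ge1$.*

(i) *There are an absolute constant $c_0$ and, for every $\varepsilon>0$, a constant $c_\varepsilon>0$ depending only on $\varepsilon$, such that*

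$$\frac{c_\varepsilon}{B\,N^{\sigma+\varepsilon}}\le V_B(\mathcal L,N)\le\frac{c_0}{N^\sigma}.$$

(ii) *For consistent problems,*

$$V_B(\mathcal S,N)\ge\frac1{640\,B\,(2N+2)^{1.92}}.$$

*Proof.* For the upper bound we use the following result of [5]. Let $p$ be convex with 1-Lipschitz gradient, let $z$ minimize it over $C$, and let $N=2^j-1$. Then the projected gradient method with the prescribed silver schedule has error at most an absolute constant times $N^{-\sigma}\|x_0-z\|^2$. For other $N$, append zero steps.

For the lower bounds, by (3.2) it suffices to treat one schedule $\tau$. In case (i), take $c<1$ with $\alpha(c)\le\sigma+\varepsilon$, which is possible because $\alpha(1)=\sigma$. Take $K,\kappa$ from Lemma 4.4. In case (ii), take $c=4/27$, $K=20$ and $\kappa=1$, so that $\alpha(c)=\log_2(1+\sqrt{31}/2)<1.92$.

*Step 1: selecting the long steps.* For $1\le t\le N$ put $h_t=\tau_{t-1}/2$ and $y_t=(h_t-\kappa)_+$. Then

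$$w(i,j)\ge K+\sum_{i<t<j}h_t\qquad(0\le i<j\le N+1). \tag{4.3}$$

Apply Lemma 4.1 to $(y_1,\dots,y_N,0,y_N,\dots,y_1)$, with $M=2N+2$. Let $t_1<\dots<t_d$ be those inner vertices of an optimal path that lie to the left of $N+1$, and let $t_0=0$. Put

$$R=\prod_{i=1}^d\frac{w(t_{i-1},t_i)}{c\,y_{t_i}},\qquad w_*=w(t_d,N+1).$$

Define $R'$ and $w_*'$ in the same way from the reflected path, which is also optimal. The optimal cost is $RR'(w_*+w_*')$, and this is at least $\min\{R^2w_*,R'^2w_*'\}$. After reflecting if necessary,

$$R^2w_*\le K(2N+2)^{\alpha(c)}. \tag{4.4}$$

*Step 2: choosing the links.* For $0\le i<d$, the steps $h_t$ with $t_i<t<t_{i+1}$ admit a $\kappa$-link $\Phi_i$ of speed $v_i\ge c/w$, where $w=w(t_i,t_{i+1})$. In case (i) this follows from Lemma 4.4 and (4.3).

In case (ii), inserting such a $t$ into the optimal path cannot lower its cost. Hence

$$cy_tw\le w(t_i,t)\,w(t,t_{i+1})\le(w-y_t)^2/4.$$

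For $c=4/27$ this forces $y_t\le0.475\,w$. If such a $t$ exists, then $w\ge2K=40$, so $h_t\le y_t+1\le w/2$. Together with (4.3), this allows us to apply Lemma 4.3.

*Step 3: joining the links.* Let $D_0=1$ and $\ell_0=0$. Let $D_{i+1}=D_iv_iy_{t_{i+1}}$, and let $\ell_{i+1}$ be $D_i$ times the threshold of $\Phi_i$. Then $D_d\ge1/R$. For $u=(u_0,\dots,u_d)$ define

$$F(u)=\sum_{i<d}D_i^2\,\Phi_i\Big(\frac{u_i-\ell_i}{D_i},\frac{u_{i+1}}{D_i}\Big)+\frac{(u_d-\ell_d)_+^2}{4w_*}.$$

By (a), $F(0)=0=\min F$. Run gradient descent on $F$ from $(1,0,\dots,0)$ with the steps $h_t$.

We claim that after $t_i$ steps, $u_i=\ell_i+D_i$ and $u_j=0$ for $j>i$. This holds for $i=0$. Assume it for some $i<d$.

As long as $u_i\ge\ell_i$, the terms before the $i$th do not act on $u_i$, by (b). As long as $u_{i+1}\le\ell_{i+1}$ and the later coordinates vanish, the terms after the $i$th are at their minimum value zero, so their gradients vanish. By (c), these conditions hold at the start of each of the steps $t_i+1,\dots,t_{i+1}$. During these steps $(u_i-\ell_i,u_{i+1})/D_i$ therefore follows the trajectory of $\Phi_i$. The last of them gives

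$$u_{i+1}=\ell_{i+1}+D_i(h_{t_{i+1}}-\kappa)v_i=\ell_{i+1}+D_{i+1},$$

which proves the claim.

Each step after $t_d$ multiplies $u_d-\ell_d$ by $1-h_t/(2w_*)>0$. By (4.3), the product of these factors is at least $1/2$. By (4.4), the final value of $F$ is therefore at least

$$\frac{D_d^2}{16w_*}\ge\frac1{16K(2N+2)^{\alpha(c)}}. \tag{4.5}$$

*Step 4: realization as an SFP.* Let $C=\mathbb R^{d+1}$ and

$$A_0u=\big((u_i,u_{i+1},0)_{i<d},\ u_d/\sqrt{2w_*}\big),$$

so that $\|A_0\|^2\le2$. In case (ii), $F(u)=\frac12\operatorname{dist}(A_0u,Q_0)^2$, where $Q_0$ is a product of polyhedra and a half-line. Put $A=A_0/\sqrt2$ and $Q=Q_0/\sqrt2$. The resulting problem lies in $\mathcal S$ and has $p=F/2$. Iteration (1.2) with schedule $\tau$ is then the iteration of Step 3, and (4.5) proves (ii).

In case (i), each two-variable term of $F$ has the form $\operatorname{env}\psi$ with $\psi\ge0$ and $\psi(0)=0$. For $\delta>0$, let $H_\delta=\{(\xi,t):t\ge\delta+\psi(\xi)/\delta\}$. Then

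$$\tfrac12\operatorname{dist}((\xi,0),H_\delta)^2-\tfrac12\delta^2=\operatorname{env}\Big(\psi+\frac{\psi^2}{2\delta^2}\Big)(\xi).$$

The right side is nonnegative, vanishes at $0$, and decreases to $\operatorname{env}\psi$ as $\delta\to\infty$. The functions and their gradients thus converge locally uniformly [13, Theorems 10.8 and 25.7].

Using the sets $H_\delta$ in place of the polyhedra gives problems in $\mathcal L$ with minimizer $0$. Their errors tend to half the final value of $F$. Now (4.5) proves (i). □

**Remark 4.6.** The lower bounds of Theorem 4.5 persist under the two hypotheses of Yang that were removed in [16], namely that $Q$ is bounded and $A$ has full column rank. They do so even with $C=\mathbb R^n$. Indeed, the matrix in Step 4 is injective. Intersecting $Q$ with a ball that contains $P_Q0$ and all the points $P_QAx_k$ changes neither the iterates nor the error, and $0$ remains a minimizer. Theorem 3.1 applies to this subclass.

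In particular, no continuous rule for nonnegative steps improves the exponent $\sigma$ of unconstrained gradient descent on smooth convex functions.

**Remark 4.7.** The optimal prescribed schedules use a bound on $\|A\|$, so rules such as (1.4) keep the advantage of not needing one. Two questions remain open here. The first is the optimal exponent for continuous rules on consistent SFPs, which lies between $\sigma$ and $1.92$. The second is whether discontinuous rules, which improve the exponent for (1.3), can also improve it for the SFP.

## References

[1] J.M. Altschuler, P.A. Parrilo, *Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization*, Math. Program., **213**(2025), 1105-1118.

[2] J. Barzilai, J.M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., **8**(1988), 141-148.

[3] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

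[4] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2**(2009), 183-202.

[5] J. Bok, J.M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, Proc. COLT, 2025; arXiv:2412.05497.

[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems, **18**(2002), 441-453.

[7] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8**(1994), 221-239.

[8] D.P. Foster, S. Hart, *Forecast hedging and calibration*, J. Political Economy, **129**(2021), 3447-3490.

[9] G. Gu, J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim., **30**(2020), 1905-1921.

[10] M. Jung, H. Cho, C. Yun, *Stronger lower bounds for (non-)anytime acceleration of gradient descent*, preprint, 2026 (cited from memory).

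[11] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems, **28**(2012), 085004.

[12] J. Ma, Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418, 2026.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] Y. Takezawa, E. Gorbunov, *Last-iterate convergence rate of normalized gradient descent under Hölder smoothness*, arXiv:2610.06070, 2026.

[15] A.B. Taylor, J.M. Hendrickx, F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., **161**(2017), 307-345.

[16] F. Wang, H.K. Xu, M. Su, *Choices of variable steps of the CQ algorithm for the split feasibility problem*, Fixed Point Theory, **12**(2011), 489-496.

[17] Q. Yang, *On variable-step relaxed projection algorithm for variational inequalities*, J. Math. Anal. Appl., **302**(2005), 166-179.

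[18] S. Yang, Y.-X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.

[19] A.C. Yao, *Probabilistic computations: toward a unified measure of complexity*, Proc. 18th FOCS, 1977, 222-227.

[20] Y. Ye, K. Liu, *Silver rate is (almost) optimal for gradient descent*, preprint, 2026 (cited from memory).
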